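# Approximating Bounded-Degree Instances of Large Girth with Few Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unique Games instances with which Tucker-Foltz defeats fixed point logic with counting (FPC) are built over graphs of large girth, but are themselves full of 4-cycles. We ask whether short cycles can be avoided, as they can in NP-hardness proofs. Fix a degree bound and $\varepsilon>0$. We prove that, for a suitable constant $K$, two $n$-element binary structures of girth at least $K\log\log n$ that are equivalent in counting logic with $K\log^2 n$ variables become isomorphic after deleting $\varepsilon n$ edges from each. At large constant girth $g$, $n^{2^{-\Omega(g)}}$ variables suffice, and three suffice if the colour classes have size at most $2^{g/K}$. Consequently, no FPC-definable gap reduction from unordered 3XOR produces binary instances of bounded degree and girth tending to infinity. The case of constantly many variables and large colour classes remains open.

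# 1. Introduction

One can ask of any inapproximability result, "Does it still hold on instances that locally look like trees?" For polynomial time computation the answer is usually yes. Following Erdős [10], one replaces each variable by a cloud of copies, replaces each binary constraint by several random matchings between clouds, and deletes the few constraints on short cycles. The satisfiable fraction barely changes, and bounded degrees stay bounded.

Here we ask the question for lower bounds against FPC. These are proved by exhibiting two instances with very different optimal values that satisfy the same sentences of $C^k$, the counting logic with $k$ variables. Atserias and Dawar [3] do this for 3XOR with $k$ linear in the size of the instance. Tucker-Foltz [1, 2] does it for Unique Games, and Dawar and Molnár [4] for 2-to-2 games. The construction in [1] starts from a graph of large girth. Its last step, the *label lift*, replaces every edge by a complete bipartite graph. Could a cleverer lift keep the girth?

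We prove two obstructions, for structures of bounded degree with unary and binary relations. Below, $K$ depends only on the degree bound and $\varepsilon$.

- If the girth is at least $K\log h$, for an integer $h\ge2$, then equivalence with $Kn^{1/h}\log^2 n$ variables forces two $n$-element structures to be isomorphic up to $\varepsilon n$ edges (Theorem 4.3). In particular, $O(\log^2 n)$ variables suffice once the girth is a large multiple of $\log\log n$.
- If the structures are fibred as label lifts are, with fibres of size at most $b$, then three variables suffice at girth $K\log b$ (Theorem 4.4).

In both cases the optimal values of the two instances nearly agree, for every binary constraint satisfaction problem (CSP). It follows that FPC gap reductions from 3XOR to bounded-degree instances cannot make the girth grow (Corollary 4.5). This contrasts with the many classical reductions shown to be definable in [1, 3, 4].

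The closest earlier work concerns robust graph isomorphism. Strengthening Cai, Fürer and Immerman [5], O'Donnell, Wright, Wu and Zhou [6] give sparse graphs at edit distance $\Omega(n)$ that take $\Omega(n)$ variables to distinguish (see also [7, Sec. 5]). Dahan, Grohe, Neuen and Novotný [7] show that $O(\varepsilon^{-1}\log n)$ variables determine any graph up to $\varepsilon n^2$ edges, and Pikhurko and Verbitsky [8] show that this logarithm is necessary. An error of $\varepsilon n^2$ says nothing at bounded degree. Newman and Sohler [9] obtain error $\varepsilon n$ from local statistics, but only for hyperfinite graphs, which excludes expanders.

Chapter 3 contains the main new idea. It shows that in a graph of large girth, neighbouring colour classes can almost always be split by the same pebble. Chapter 4 turns this into an approximate isomorphism. Three technical proofs are deferred to the appendix.

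# 2. Preliminaries

Unless stated otherwise, structures are finite and have only unary and binary relations. Two distinct elements form an *edge* if some relation holds between them. Degree, distance and girth refer to this simple graph, so an edge may carry several constraints. Throughout, $d\ge3$, $0<\varepsilon\le1$, and $\log$ has base 2. No constant depends on the vocabulary, except in Section 4.3.

A map *preserves* an edge if it is a partial isomorphism on its two ends. Two $n$-element structures are *$\varepsilon$-close* if they become isomorphic after deleting at most $\varepsilon n$ edges from each.

## 2.1 Types and colours

Fix $k\ge3$ and structures $\mathbb A\equiv_{C^k}\mathbb B$. The *type* of a tuple is the set of $C^k$ formulas that it satisfies. Within $\mathbb A$ and $\mathbb B$, each type is defined by one formula. Hence two tuples of the same type, of length less than $k$, have equally many one-element extensions of each type. See [11] for background.

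Let $\bar w$ in $\mathbb A$ and $\bar w'$ in $\mathbb B$ have the same type and length at most $k-3$. The *colour of $x$ over $\bar w$* is the type of $(\bar w,x)$, and we colour $\mathbb B$ over $\bar w'$ likewise. Corresponding colour classes have equal sizes. For a union $U$ of classes of $\mathbb A$, we write $U'$ for the corresponding subset of $\mathbb B$.

A partition of a graph is *equitable* if the number $\deg(c,c')$ of neighbours that a vertex of class $c$ has in class $c'$ depends only on $c$ and $c'$. The colouring over $\bar w$ is equitable, with the same numbers in both structures. This remains true if neighbours are counted separately according to the relations on the edge.

## 2.2 Two facts about colours

The first fact is an analogue for types of the small-index steps in isomorphism testing at bounded degree [12].

**Lemma 2.1.** *Let $\mathbb A$ have degree at most $d$. Let $P$ list the vertices after the first on a path starting at an entry of $\bar w$, where $\bar wP$ has length at most $k-3$. If a class $c$ over $\bar w$ splits into several classes over $\bar wP$, then each has size at most $(1-1/d)|c|$.*

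*Proof.* By considering the first vertex of $P$ at which $c$ splits, we may assume that $P$ is a single neighbour $v$ of an entry of $\bar w$. The class of $v$ over $\bar w$ has at most $d$ elements.

Let $S\subseteq c$ be a class over $\bar wv$. Count the pairs $(v',x)$ for which $(\bar w,v',x)$ has the type defining $S$. Each $v'$ in the class of $v$ occurs in $|S|$ pairs, and each $x\in c$ occurs in at least one. So every part has size at least $|c|/d$, and there are at least two parts. ∎

**Lemma 2.2.** *Let $G$ consist of some colour classes of $\mathbb A$ and all edges between some specified pairs of these colours. Suppose that*

1. *no vertex has two $G$-neighbours of the same colour, or*
2. *$G$ has maximum degree at most 2.*

*Then some colour-preserving bijection $V(G)\to V(G)'$ preserves every edge of $G$.*

*Proof.* See Appendix A. ∎

# 3. Equitable partitions of graphs of large girth

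In this chapter $Y$ is a graph of degree at most $d$, with vertex set $V$. We assume it is *$\ell$-reduced*: its minimum degree is at least 2, and it has no path of $\ell$ vertices all of degree 2.

Fix an equitable partition $\pi$, whose classes we call colours. The *quotient graph* joins $c$ and $c'$ when $\deg(c,c')>0$. Adjacent colours have sizes within a factor $d$ of each other.

A *fork* is a pair of colours $(a,b)$, possibly equal, with $\deg(a,b)\ge2$. Its *base* is $a$. An edge directed from $a$ to $b$ is a *fork arc*, and the undirected edge is a *fork edge*. By Lemma 2.2, forks are the only obstacle to building an isomorphism.

## 3.1 Words and active forks

All walks in this chapter are non-backtracking. A *word* of length $r$ is a sequence of colours $\omega=(c_0,\dots,c_r)$. It is *legal* if consecutive colours are adjacent and $(c,c')$ is a fork whenever $(c',c,c')$ occurs in it.

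A walk whose last two colours are $c_{j-1},c_j$ can be continued to colour $c_{j+1}$ in exactly
$$\deg(c_j,c_{j+1})-[c_{j+1}=c_{j-1}]$$
ways. So every walk spelling a prefix of a legal word extends to the whole word, in a number of ways independent of the walk. Let $N_\omega$ be the number of walks spelling $\omega$, and let $\overline\omega$ be the reversed word. In a concatenation, the shared colour is written once.

A word *reflects* if it ends with $(c',c)$, where $(c,c')$ is a fork. If $u$ is legal and reflects, then $u\overline u$ is legal. Given a constant $R$, call a fork $(a,b)$ *active* if there are two legal reflecting words of length at most $R$ that begin with $(a,b)$, neither a prefix of the other.

**Lemma 3.1.** *Given $d,\ell,\varepsilon$, there are integers $R_1,R$ and a real $0<\theta\le\varepsilon/(4d)$ with the following property. Suppose that $Y$ has girth greater than $R$, and that its quotient graph is connected with more than $R_1+1$ colours. Let $\psi:V\to[0,\infty)$ satisfy $\psi(y)\le e^\theta\psi(x)$ for all adjacent $x,y$. Then*
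$$\sum_{\text{arcs }(x,y)\text{ of inactive forks}}\psi(x)\ \le\ \frac\varepsilon2\sum_{x\in V}\psi(x).$$

*Proof.* See Appendix B. ∎

Let $f=(a,b)$ be active, with witnesses $u_1,u_2$. The loops $u_1\overline{u_1}$ and $u_2\overline{u_2}$ can be legally concatenated in any order, because $(a,b)$ is a fork. For $t\ge1$, let $\Omega_f$ be the set of concatenations of $t$ such loops. It consists of $2^t$ words from $a$ to $a$, each of length at most $2Rt$. It is closed under reversal, no word in it is a prefix of another, and all its colours are within distance $R$ of $a$.

If the girth exceeds $4Rt$, distinct walks of length at most $2Rt$ have distinct ordered pairs of endpoints. Therefore
$$2^t|a|\ \le\ \sum_{\omega\in\Omega_f}N_\omega\ \le\ |a|^2. \tag{1}$$

## 3.2 A distribution on pebbles

Enumerate $V$ as $w_1,\dots,w_{|V|}$. For each $i\ge1$, suppose we are given an equitable refinement $\pi_i$ of $\pi$ in which $\{w_i\}$ is a class. Put $\pi_0=\pi$.

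Let $F_i\subseteq\mathbb R^V$ be the space of functions constant on the classes of $\pi_i$. Let $Q_i$ be the orthogonal projection onto the orthogonal complement of $F_0+\dots+F_{i-1}$ in $F_0+\dots+F_i$. In particular, $Q_0$ projects onto $F_0$. The spaces $F_i$ span $\mathbb R^V$, so $\sum_iQ_i=I$.

Let $A_Y$ be the adjacency matrix, and let $E_c$ be the coordinate projection onto colour $c$. These matrices are symmetric and preserve every $F_i$, so they commute with every $Q_i$. If $i\ge1$ and $\pi_i$ does not split $c$, then $E_cF_i\subseteq F_0$, and hence
$$Q_iE_c=0. \tag{2}$$

For a legal word $\omega$, let $S_\omega(x,y)$ count the walks from $x$ to $y$ spelling $\omega$. Appending a colour $c$ replaces $S_\omega$ by $S_\omega A_YE_c$, minus a backtracking term. That term is a scalar multiple of the matrix of a shorter prefix. By induction, $S_\omega$ commutes with every $Q_i$.

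For words of length less than half the girth, $S_\omega$ is a 0–1 matrix. Define
$$H_\omega=\frac{S_\omega S_\omega^\top}{N_\omega},\qquad p_\omega(i)=\operatorname{tr}(Q_iH_\omega).$$
The matrix $H_\omega$ is positive semidefinite with trace 1, so $p_\omega$ is a probability distribution. Since $S_{\overline\omega}=S_\omega^\top$, commutation and cyclicity of the trace give
$$p_\omega=p_{\overline\omega}. \tag{3}$$

The next lemma says that, on average, $p_\omega$ depends only on how $\omega$ begins. By (3), it then also depends only on how $\omega$ ends. The averaging is modelled on the classical proof that a group with infinite conjugacy classes generates a factor [13].

**Lemma 3.2.** *Let $\Omega$ be a set of $M$ legal words starting at colour $c$, none a prefix of another. Extend each $\omega\in\Omega$ to a legal word $\omega^+$ of length at most $r$, all of whose colours have size at least $|c|/\sigma$. If the girth exceeds $4r$, then*
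$$\Big\|\frac1M\sum_{\omega\in\Omega}(p_{\omega^+}-p_\omega)\Big\|_1\le\sqrt{r\sigma/M}.$$

*Proof.* Fix $\omega$, of length $m$. Write $\omega^+=(c_0,c_1,\dots)$, and let $N_j$ count the walks spelling its prefix of length $j$. The matrix $\Delta_\omega=H_{\omega^+}-H_\omega$ is supported on $c\times c$. Its diagonal is zero, since both terms have diagonal entries $1/|c|$ on $c$.

Suppose that walks from distinct $x,x'$ spell the same prefix of $\omega^+$ and have the same endpoint. Let $j$ be the first index from which they coincide. Following one walk for $j$ steps and returning along the other gives a walk from $x$ to $x'$ spelling $(c_0,\dots,c_j,\dots,c_0)$. By the girth assumption, it is the only walk of length at most $2r$ from $x$ to $x'$. So $(x,x')$ determines $j$ and both initial segments.

The entry of $H_\omega$ or $H_{\omega^+}$ at $(x,x')$ is the number of common continuations of these segments, divided by the total number of walks. If $j<m$, both entries equal
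$$\frac{\deg(c_j,c_{j+1})-2[c_{j+1}=c_{j-1}]}{N_{j+1}},$$
and they cancel. If $j\ge m$, both lie in $[0,1/N_j]$.

Each vertex of $c_j$ ends $N_j/|c_j|$ initial segments, so at most $N_j^2/|c_j|$ pairs have a given value of $j$. In Frobenius norm,
$$\|\Delta_\omega\|_F^2\le\sum_{j\ge1}\frac1{|c_j|}\le\frac{r\sigma}{|c|}.$$

If $\Delta_\omega(x,x')\ne0$, the unique short walk from $x$ to $x'$ begins by spelling $\omega$. As no word of $\Omega$ is a prefix of another, the matrices $\Delta_\omega$ have disjoint supports. Their average $\Delta$ therefore satisfies $\|\Delta\|_F^2\le r\sigma/(M|c|)$. It has rank at most $|c|$, so its trace norm is at most $\sqrt{r\sigma/M}$.

Finally, $\sum_i|\operatorname{tr}(Q_i\Delta)|=\operatorname{tr}\big((\sum_i\pm Q_i)\Delta\big)$ for suitable signs, and $\sum_i\pm Q_i$ has operator norm 1. ∎

## 3.3 Separating the colours

**Theorem 3.3.** *Given $d,\ell,\varepsilon$, there is $K_1$ such that the following holds for $0<\eta\le\frac12$. If $Y$ has girth at least $K_1\log(1/\eta)$, then each colour $c$ can be labelled either $\bot$ or with an index $i$ such that $\pi_i$ splits $c$, so that*
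$$\#\{\text{edges with differently labelled ends}\}+\#\{\text{fork edges inside }V_\bot\}\le\varepsilon|V_\bot|+\eta|V|.$$
*Here $V_\bot$ is the union of the colours labelled $\bot$.*

*Proof.* The statement is additive over components of the quotient graph, so assume that it is connected. Take $R_1,R,\theta$ from Lemma 3.1.

*Few colours.* Suppose there are at most $R_1+1$ colours. Since $Y$ is $\ell$-reduced, walks branch at least once in every $\ell$ steps, so $|V|$ is at least exponential in the girth. Every colour satisfies
$$|c|\ge\frac{|V|}{(R_1+1)d^{R_1}}. \tag{4}$$
For large $K_1$, every colour is thus larger than the ball of radius $R_1$ around $w_1$. Every colour also meets that ball. The ball is a union of classes of $\pi_1$, so $\pi_1$ splits every colour. We label them all 1.

*Parameters.* Now suppose there are more than $R_1+1$ colours. Put
$$\rho=\lceil\theta^{-1}\ln(2d/\eta)\rceil,\qquad r=4Rt+2\rho,\qquad \sigma=d^{2\rho+R},\qquad \xi=\sqrt{r\sigma/2^t},$$
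where $t\ge1$ is least such that $\xi\le\eta/(8d)$. Then $r=O(\log(1/\eta))$, so we can choose $K_1$ to make the girth exceed $4r$.

*Nearby active forks agree.* For an active fork $f$, let $p_f$ be the average of $p_\omega$ over $\Omega_f$. Suppose that the bases of active forks $f,f'$ are joined in the quotient graph by a shortest path $\gamma$ of length at most $2\rho$.

For $\omega\in\Omega_f$ and $\omega'\in\Omega_{f'}$, the word $\omega\gamma\omega'$ is legal: $\gamma$ repeats no colour, and any reversal at a junction uses the fork $f$ or $f'$. Let $p$ be the average of $p_{\omega\gamma\omega'}$ over both choices. Lemma 3.2, applied for each fixed $\omega'$, gives $\|p-p_f\|_1\le\xi$. Reversing all the words and using (3) gives $\|p-p_{f'}\|_1\le\xi$. Hence
$$\|p_f-p_{f'}\|_1\le2\xi. \tag{5}$$
If $f$ has base $a$, then $p_\omega(0)=N_\omega/|a|^2$ for $\omega\in\Omega_f$. So (1) gives $p_f(0)\le2^{-t}\le\xi$.

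*A distribution for each colour.* Let $D(c)$ be the distance in the quotient graph from $c$ to the nearest base of an active fork, or $\infty$ if there is none. If $D(c)<\rho$, choose such a nearest fork $f$ and a shortest path $\gamma$ from its base to $c$. Let $p_c$ be the average of $p_{\omega\gamma}$ over $\Omega_f$.

By Lemma 3.2, $\|p_c-p_f\|_1\le\xi$. Thus $p_c(0)\le2\xi$, and by (5), $\|p_c-p_{c'}\|_1\le4\xi$ for adjacent colours on which both are defined. By (2) and (3), if $i\ge1$ and $p_c(i)>0$, then $\pi_i$ splits $c$.

Set $\psi(c)=\min\{1,e^{\theta(D(c)-\rho)}\}$. Regard $\psi$ also as a function on vertices, and write $\Psi=\sum_x\psi(x)$. Let $\mu_c$ be the following distribution on labels. With probability $\psi(c)$, output $\bot$. Otherwise, draw an index from $p_c$, replacing 0 by $\bot$. For adjacent colours, the total variation distance between $\mu_c$ and $\mu_{c'}$ is at most
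$$|\psi(c)-\psi(c')|+2\xi\le\theta\big(\psi(c)+\psi(c')\big)+2\xi.$$

*Sampling.* By correlated sampling [14], finitely many distributions on a finite set can be coupled so that any two disagree with probability at most twice their total variation distance. Label the colours using such a coupling. The expected number of edges with differently labelled ends is at most
$$2d\theta\Psi+2d\xi|V|\le\tfrac\varepsilon2\Psi+\tfrac\eta4|V|.$$

A vertex $x$ receives $\bot$ with probability between $\psi(x)$ and $\psi(x)+2\xi$. On the base of an active fork, $\psi=e^{-\theta\rho}\le\eta/(2d)$. So by Lemma 3.1, the expected number of fork arcs with tail in $V_\bot$ is at most
$$\tfrac\varepsilon2\Psi+\tfrac\eta2|V|+\tfrac\eta4|V|.$$
Since $\Psi\le\mathbb E|V_\bot|$, the required inequality holds in expectation, and hence for some outcome. ∎

# 4. From equivalence to approximate isomorphism

## 4.1 Sets of small radius

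**Lemma 4.1.** *Given $d$ and $0<\alpha\le1$, there is $K_2$ such that the following holds for all integers $n,h\ge2$ and $L\ge1$. Let $\mathbb A\equiv_{C^k}\mathbb B$ have $n$ elements, degree at most $d$ and girth at least $K_2\log h$, where $k\ge K_2Ln^{1/h}\log n$. Let $o$ in $\mathbb A$ and $o'$ in $\mathbb B$ have the same type. Let $U_0$ be a union of classes over $o$, lying within distance $L$ of $o$. Then some colour-preserving bijection $U_0\to U_0'$ preserves all but $\alpha|U_0|$ of the edges inside $U_0$.*

*Proof.* Put
$$\varepsilon=\alpha/3,\qquad \ell=\lceil2/\varepsilon\rceil,\qquad \eta=\varepsilon/h,\qquad T=\lceil d^2n^{1/h}\ln n/\varepsilon\rceil.$$
Choose $K_2$ so that the girth exceeds $\ell$, Theorem 3.3 applies, and $k\ge(T+1)L+4$. For $w\in U_0$, let $P(w)$ list the vertices after $o$ on a shortest path from $o$ to $w$.

We define a recursive procedure. Its input is a tuple $\bar w$ beginning with $o$, a tuple $\bar w'$ of the same type, and a union $U\subseteq U_0$ of classes over $\bar w$. Its output is a colour-preserving bijection $U\to U'$. We start with $(o,o',U_0)$, and there is nothing to do when $U$ is empty. Otherwise, let $Y$ be the graph induced on $U$, and apply the first rule that fits.

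1. **Abort.** If Rule 4 has been used $T$ times on the way to this call, return any colour-preserving bijection.

2. **Leaves.** Suppose the vertices of some class $c$ have degree at most 1 in $Y$. Recurse on $U\setminus c$. If no edge of $Y$ leaves $c$, map $c$ using Lemma 2.2. Otherwise, each vertex of $c$ has one neighbour, and the colour of that neighbour and the relations on the edge are determined by $c$. For each $y\in U\setminus c$, map its neighbours in $c$ bijectively to those of its image. No edges are lost.

3. **Long paths.** Let $Z$ be the union of all paths of $\ell$ vertices of degree 2 in $Y$, and suppose $Z\ne\emptyset$. By equitability and the girth bound, $Z$ is a union of classes. Map it using Lemma 2.2, and recurse on $U\setminus Z$. Each component of $Z$ has at least $\ell$ vertices and at most two edges leaving it in $Y$. So at most $\varepsilon|Z|$ edges are lost.

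4. **Pebble.** Suppose that, for some $w\in U$, the classes in $U$ that split over $\bar wP(w)$ have total size at least $n^{-1/h}|U|$. Append $P(w)$ to $\bar w$, extend $\bar w'$ to a tuple of the same type, and recurse on $U$.

5. **Separate.** Now $Y$ is $\ell$-reduced. Apply Theorem 3.3, taking as refinements the colourings over $\bar wP(w)$ for $w\in U$. Map the set $U_\bot$ labelled $\bot$ using Lemma 2.2, ignoring its fork edges. For each other label, recurse on the vertices carrying that label. At most $\varepsilon|U_\bot|+\eta|U|$ edges are lost.

The procedure terminates, and no tuple over which we colour is longer than $1+(T+1)L$. It remains to add up the losses.

Each vertex belongs to at most one of the sets $Z$ and $U_\bot$. So the terms $\varepsilon|Z|$ and $\varepsilon|U_\bot|$ total at most $\varepsilon|U_0|$.

When Rule 5 is used, Rule 4 does not apply. Each set passed on therefore has size less than $n^{-1/h}|U|$. So each vertex takes part in at most $h$ uses of Rule 5, and the terms $\eta|U|$ total at most $\varepsilon|U_0|$.

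By Lemma 2.1, the class of a given vertex splits at most $d\ln n$ times. The sum of $|U|$ over all uses of Rule 4 is therefore at most $n^{1/h}|U_0|\,d\ln n$. Each vertex in an aborted call contributes $T$ to this sum. Hence there are at most $\varepsilon|U_0|/d$ such vertices, and aborting loses at most $\varepsilon|U_0|$ edges. ∎

## 4.2 The main theorems

We will cover the structures fractionally by sets of small radius. The next lemma combines the resulting partial maps. Say that a bijection $\varphi:U\to U'$ *spoils* an edge of $\mathbb A$ or $\mathbb B$ if the edge meets $U$ or $U'$, but is neither preserved by $\varphi$ nor the image of a preserved edge.

**Lemma 4.2.** *Given $d,\varepsilon$, there is $0<\beta\le1$ with the following property. Let $\mathbb A\equiv_{C^2}\mathbb B$ have $n$ elements and degree at most $d$. Let $\varphi_i:U_i\to U_i'$ be finitely many bijections between subsets, each a partial isomorphism on every single element. Give them weights $\nu_i\ge0$ such that every element of either structure lies in sets of total weight 1. If*
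$$\sum_i\nu_i\cdot\#\{\text{edges spoiled by }\varphi_i\}\le\beta n,$$
*then $\mathbb A$ and $\mathbb B$ are $\varepsilon$-close.*

*Proof.* See Appendix C. ∎

**Theorem 4.3.** *Given $d,\varepsilon$, there is $K$ such that the following holds for all integers $n,h\ge2$. Let $\mathbb A$ and $\mathbb B$ be $n$-element structures with unary and binary relations, of degree at most $d$ and girth at least $K\log h$. If $\mathbb A\equiv_{C^k}\mathbb B$ for some $k\ge Kn^{1/h}\log^2n$, then they are $\varepsilon$-close.*

*Proof.* Take $\beta$ from Lemma 4.2. Put $\alpha=\beta/(8d)$ and $L=\lceil\alpha^{-1}\ln(n/\alpha)\rceil$. We use exponential weights, as in low-diameter decompositions [15].

In each structure, let $a_x(o)=e^{-\alpha\operatorname{dist}(x,o)}$ if $\operatorname{dist}(x,o)\le L$, and $a_x(o)=0$ otherwise. Let $m_x=a_x/\|a_x\|_1$. For adjacent $x,y$,
$$|a_x(o)-a_y(o)|\le2\alpha a_x(o)+\alpha/n.$$
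Since $\|a_x\|_1\ge1$, it follows that $\|m_x-m_y\|_1\le6\alpha$.

Distances are definable with three variables, so the type of $(o,x)$ determines $m_x(o)$. Fix a type-preserving bijection $o\mapsto o'$. For $0<\tau<1$, the set $U_{o,\tau}=\{x:m_x(o)>\tau\}$ is a union of classes over $o$ within distance $L$ of $o$. Its counterpart in $\mathbb B$ is defined by the same inequality at $o'$. As $L=O(\log n)$, Lemma 4.1 gives a bijection between the two when $K$ is large.

For each $o$ and each distinct set $U_{o,\tau}$, weight this bijection by the measure of the values $\tau$ that give the set. Every element of either structure is then covered with total weight 1. The sets containing exactly one end of an edge $xy$ have total weight $\|m_x-m_y\|_1\le6\alpha$, and the two structures have at most $dn$ edges together.

Corresponding sets contain equally many edges, so each bijection spoils at most $2\alpha|U_{o,\tau}|$ edges inside them. The weighted number of spoiled edges is thus at most $6\alpha dn+2\alpha n\le\beta n$, and Lemma 4.2 applies. ∎

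Taking $h=\lceil\log n\rceil$ shows that $O(\log^2n)$ variables suffice when the girth is a large multiple of $\log\log n$. Taking $h=\lfloor2^{g/K}\rfloor$ shows that $n^{2^{-\Omega(g)}}$ variables suffice at large constant girth $g$, for large $n$. At constant girth, closeness cannot be strengthened to isomorphism, since subdividing the graphs of [5] retains their linear lower bound.

**Theorem 4.4.** *Given $d,\varepsilon$, there is $K$ such that the following holds for all $b\ge2$. Let $\mathbb A\equiv_{C^3}\mathbb B$ have unary and binary relations, degree at most $d$ and girth at least $K\log b$. If at most $b$ elements of $\mathbb A$ share any one $C^3$ type, then $\mathbb A$ and $\mathbb B$ are $\varepsilon$-close.*

*Proof.* Colour over the empty tuple, with $k=3$ and $\ell=\lceil2/\varepsilon\rceil$. Starting from the whole universe, apply Rules 2 and 3 for as long as possible. This loses at most $\varepsilon$ edges per vertex removed, and leaves an $\ell$-reduced graph $Y$, possibly empty.

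For large $K$, no component of its quotient graph has at most $R_1+1$ colours, since (4) would give a class of size greater than $b$. No fork is active, by (1) with $t=\lceil\log b\rceil+1$. So Lemma 3.1, applied to each component with $\psi=1$, shows that $Y$ has at most $\varepsilon|V(Y)|$ fork edges. Lemma 2.2 gives a bijection preserving all its other edges. Finally, $\mathbb A$ and $\mathbb B$ have equally many edges, so equally many must be deleted from each. ∎

## 4.3 Consequences for constraint satisfaction

Fix a CSP $\Lambda$ with $m$ kinds of binary constraints, such as Max-Cut or Unique Games on $q$ labels. As in [1], an unweighted instance has one relation for each kind of constraint. Its *satisfiability* is the largest fraction of constraints that can be satisfied together.

Discarding unconstrained variables preserves $C^k$-equivalence, and leaves at least half as many constraints as variables. Each edge carries at most $2m$ constraints. So if two such instances are equivalent and $\varepsilon$-close, their satisfiabilities differ by at most $4m\varepsilon$.

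In [1], Duplicator always maps each fibre of the label lift to itself. Whenever a strategy with at least three pebbles respects fibres of size at most $b$, we may name every fibre by a unary relation without disturbing the equivalence. By Theorem 4.4, any such construction with a fixed degree bound and a fixed gap contains a cycle of length $O(\log b)$.

Theorem 4.3 also limits reductions that have no fibre structure.

**Corollary 4.5.** *Given $\Lambda$, $d$ and $s<c$, there is $K$ such that the following holds for every integer $t\ge1$. Let $\Theta$ be an FPC-interpretation taking unordered $n$-element 3XOR instances to $\Lambda$-instances of degree at most $d$ with $O(n^t)$ variables. Suppose that satisfiable inputs yield satisfiability at least $c$, and inputs of satisfiability less than $3/4$ yield satisfiability at most $s$. Then, on arbitrarily large inputs, $\Theta$ produces instances of girth less than $K\log(2t)$.*

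*Proof.* Atserias and Dawar [3, Sec. 3] construct, for arbitrarily large $n$, two $n$-element 3XOR instances that are equivalent with $\Omega(n)$ variables, one satisfiable and the other of satisfiability less than $3/4$.

On structures of a given size, each formula of $\Theta$ is equivalent to a counting formula with boundedly many variables [11]. Substituting these formulas into a sentence multiplies its number of variables by at most a constant, as in [3, Lemma 1]. So the two outputs are also equivalent with $\Omega(n)$ variables.

Apply Theorem 4.3 with $h=2t$ and $4m\varepsilon<c-s$. It requires only $O(\sqrt n\log^2n)$ variables. If both outputs had girth at least $K\log(2t)$, their satisfiabilities would differ by less than $c-s$, a contradiction. ∎

Thus reaching girth $g$ by such a reduction requires an exponent $t\ge2^{\Omega(g)}$, and no single reduction has girth tending to infinity.

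# 5. Conclusion

At bounded degree, girth separates counting logic from polynomial time reductions. A randomized reduction removes short cycles cheaply. A pair of instances with a constant gap, if it is to fool $n^{\Omega(1)}$ variables, must contain cycles of bounded length.

Our theorems say that the $C^k$ theory of an instance determines its value approximately. They do not give an efficient way to compute that value. They also leave open whether a constant gap can persist for every fixed $k$ at arbitrarily large girth. By Theorem 4.4, bounded-degree examples would need colour classes of size exponential in the girth. We do not know whether the number of variables in Theorem 4.3 can be made independent of $n$, or whether the degree bound can be removed.

# Appendix

## A. Proof of Lemma 2.2 (components determined by one colour)

The corresponding subgraph of $\mathbb B$ satisfies the same hypothesis as $G$. We show that the colour of $x$ determines the isomorphism type of its component, including colours and relations on edges. Each isomorphism type then covers equally many vertices in both structures, so the components can be matched.

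In case 1, a walk from $x$ is determined by its sequence of colours. The colours also determine which sequences occur and the relations on every edge. Whether two given sequences lead from $x$ to the same vertex is expressible with three variables besides $\bar w$: one stays on $x$ while two alternate along a walk. These facts determine the component.

In case 2, the component is a path or a cycle. Equitability determines the sequences of colours and relations seen when walking away from $x$ in the available directions. The size of the component is expressible with three variables besides $\bar w$. Again, this determines the component. ∎

## B. Proof of Lemma 3.1 (inactive forks are rare)

Walks are non-backtracking. Give each arc the weight $\psi$ of its tail, and put $\Psi=\sum_x\psi(x)$. Let $\lambda(s)=2d\cdot2^{-\lfloor(s-1)/\ell\rfloor}$. Choose, in order:

- $s_1$ with $\lambda(s_1)\le\varepsilon/4$, and $R_1=2s_1$;
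- $s_2$ with $2d^{2R_1}\lambda(s_2)\le\varepsilon/4$, and $R=4R_1+2s_2$;
- $0<\theta\le\varepsilon/(4d)$ with $e^{\theta R}\le2$.

Let $Z(m,s)$ be the set of arcs $e$ with both of the following properties.

1. Some walk of length at most $m+1$ begins with a fork arc and ends with $e$.
2. No walk of length at most $2s+m$ that begins with $e$ spells a reflecting word.

**Claim.** For $1\le s\le R$, the weight of $Z(m,s)$ is at most $\lambda(s)\Psi$.

Suppose that two distinct walks $e_1,\dots,e_s$ and $e_1',\dots,e_s'$ begin in $Z(m,s)$ and have the same last arc. Let $j$ be the largest index with $e_j\ne e_j'$. Follow $e_1,\dots,e_j$, return along $e_j',\dots,e_1'$, and continue backwards along the walk given by property 1 for $e_1'$. This walk has length at most $2s+m$ and ends with a reversed fork arc. That contradicts property 2 for $e_1$.

So all these walks have different last arcs. Since $Y$ is $\ell$-reduced and its girth exceeds $R\ge\ell$, each arc begins at least $2^{\lfloor(s-1)/\ell\rfloor}$ walks of length $s$. Weights change by a factor of at most 2 along such a walk, and all arcs together weigh at most $d\Psi$. This proves the claim.

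Now let $(a,b)$ be an inactive fork. If no legal reflecting word of length at most $R_1$ begins with $(a,b)$, its arcs belong to $Z(0,s_1)$. All such arcs together weigh at most $\varepsilon\Psi/4$.

Otherwise, let $u$ be such a word, and write $|u|$ for its length. It uses at most $R_1+1$ colours, so some colour $z$ outside $u$ is adjacent to a colour in $u$. Append $z$ to a prefix of $u\overline u$ of positive length ending at that colour. The resulting word $v$ is legal, begins with $(a,b)$, and satisfies $|v|\le2|u|+1\le3|u|$.

The word $u\overline uu$ is legal, reflects, has length $3|u|\le R$, and avoids $z$. It therefore disagrees with every extension of $v$ at position $|v|$. Since the fork is inactive, no legal reflecting word of length at most $R$ has $v$ as a prefix.

Hence each arc of this fork begins a walk spelling $v$ whose last arc lies in $Z(2R_1,s_2)$. Charge it to that last arc. Over all forks, each arc is charged at most $d^{2R_1}$ times, each time by an arc of at most twice its weight. The remaining inactive fork arcs thus weigh at most $2d^{2R_1}\lambda(s_2)\Psi\le\varepsilon\Psi/4$. ∎

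## C. Proof of Lemma 4.2 (combining partial maps)

Put $\delta=\varepsilon/(6d)$. Choose $D$ large enough that $\Delta=\lceil(1+\delta)D\rceil$ satisfies $2\le\Delta\le(1+2\delta)D$, and that a Poisson variable $X$ of mean $D$ satisfies $\mathbb E[X\mathbf 1_{X>\Delta}]\le\delta D/2$. Put $m=\lceil1/\delta\rceil$ and $r=\lceil m\Delta/\delta\rceil$. We choose $\beta$ last.

*A random bipartite graph.* Independently for each $i$, take a Poisson number of copies of $\varphi_i$, with mean $D\nu_i$. Give the copies distinct, linearly ordered labels. Form a bipartite multigraph $\Gamma$ between the two universes. For each copy $\varphi$ and each $x$ in its domain, it has a *link* from $x$ to $\varphi(x)$ carrying that copy's label.

Every degree is distributed as $X$. Delete all links at vertices of degree greater than $\Delta$. In expectation at least $(1-\delta)Dn$ links survive. By König's edge-colouring theorem, the largest surviving matching has expected size at least $(1-3\delta)n$.

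*A local matching algorithm.* We run an ascending auction, as in [16], for $r$ rounds on the surviving links. Each vertex of $\mathbb B$ has a height, initially 0. A round has three steps.

1. Every unmatched vertex of $\mathbb A$ with a $\Gamma$-neighbour of height less than $m$ proposes, along the first label leading to a neighbour of least height.
2. Every vertex receiving proposals accepts the one with the first label, discards any previous partner, and increases its height by 1.
3. The vertices of $\mathbb A$ record the outcome.

The matching never shrinks, and unmatched vertices of $\mathbb B$ have height 0. If $x$ is matched to $y$, every neighbour of $x$ has height at least that of $y$ minus 1.

A round with more than $\delta n$ proposers raises more than $\delta n/\Delta$ heights, and the heights sum to at most $mn$. So some round has at most $\delta n$ proposers. At its start, an augmenting path from an unmatched non-proposer must descend from height $m$ to height 0, and so has more than $m$ vertices in $\mathbb B$. There are therefore at most $\delta n+n/m\le2\delta n$ disjoint augmenting paths. The final matching misses at most $5\delta n$ vertices of $\mathbb A$ in expectation.

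*Most edges are matched consistently.* Form a labelled multigraph $\Gamma^*$ whose nodes are the edges of $\mathbb A$ and $\mathbb B$. It joins $e$ to $\varphi(e)$ for every sampled copy $\varphi$ that preserves $e$. Call a node *bad* if some sampled copy spoils it. The expected number of bad nodes is at most $D\beta n$.

If $e=xy$ is not bad, then $x$, $y$ and $e$ carry the same labels before deletion. Each label leads from $x$ and $y$ to the two ends of a $\Gamma^*$-neighbour of $e$. Call $e$ *light* if it is not bad and has degree at most $\Delta$. Call it *$j$-safe* if no walk in $\Gamma^*$ of length at most $j$, with all nodes but the last light, leads from $e$ to a bad node.

The *state* of a vertex consists of its surviving labels, its height, and the labels of its current proposal and matching link. We claim that the ends of a $(j+1)$-safe node have the same state after $j$ steps. If its degree exceeds $\Delta$, both ends are isolated throughout. Otherwise, all its neighbours are $j$-safe. For $j=0$ this ensures that the same labels survive at both ends. For $j>0$ the claim follows by induction, since a new state depends only on the old state and the states seen along each label.

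So the ends of a $(3r+1)$-safe edge of $\mathbb A$ are either both unmatched or both matched by the same copy, which preserves the edge. The number of nodes that are not $(3r+1)$-safe is at most
$$\Delta^{3r+1}\sum_{e\text{ bad}}\big(1+\deg_{\Gamma^*}e\big).$$
There are at most $dn$ nodes, and the degree of each is at most the original $\Gamma$-degree of either end. By Cauchy–Schwarz, the expectation of this bound is at most
$$\Delta^{3r+1}\sqrt{dn\,\mathbb E(1+X)^2}\,\sqrt{D\beta n}.$$
Choose $\beta$ so that this is at most $\delta n$.

Matched elements satisfy the same atomic formulas. As $\mathbb A\equiv_{C^2}\mathbb B$, the matching extends to a bijection with the same property. In expectation it fails to preserve at most $5d\delta n+\delta n\le\varepsilon n$ edges of $\mathbb A$, so some outcome does at least as well. The two structures have equally many edges, and hence are $\varepsilon$-close. ∎
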